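# On the Minimal Batch Size of Stochastic Approximation Algorithms for Distribution-Free PAC Learning of Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A stochastic approximation algorithm can be analyzed one step at a time when its mean update is a descent direction. We determine how many examples an update must see for this to be guaranteed under every distribution on $[0,1]^d$, $d\ge2$, with noise-free labels. For threshold or ReLU networks of any fixed size and depth that can express the exclusive-or of two halfspaces, the answer is exactly $2d$. For threshold networks with one hidden layer it is exactly $d+1$, and for networks of $M$ logistic units it exceeds $M$. The same values hold for the smallest sample that gives a distribution-free edge over random guessing. For concepts with $T$ simple polyhedral pieces, the best guaranteed descent rate at error $\epsilon$ has order $\epsilon^{2d+1}T^{-2d}$, for fixed $d$ and any fixed batch size of at least $2d$. One algorithm attains this rate and PAC learns all such concepts, in time polynomial in $T$, $1/\epsilon$ and $1/\delta$ for fixed $d$.

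***Keywords*—** probably approximately correct learning, stochastic approximation, neural networks, weak learning, Ramsey theory.

## I. INTRODUCTION

The *probably approximately correct* (PAC) model of Valiant [23] asks for guarantees that hold under every distribution. Stochastic approximation usually obtains its guarantees from an assumption on the distribution, namely that the mean update points downhill [19]. Rao, Uppuluri and Oblow [20] brought the two together for networks on $[0,1]^d$. They derived sample sizes from a one-step martingale inequality, first for single examples and then for batches. This raises two questions. When does such an inequality hold with no assumption on the distribution, and is batching ever necessary?

We show that batching is necessary, and we find the exact batch size for piecewise-linear networks when $d\ge2$ and the labels are noise-free. With $2d-1$ examples, no update rule can guarantee progress on the exclusive-or of two halfspaces. With $2d$ examples, one rule guarantees progress on every threshold or ReLU network, at a rate depending only on $d$, the size of the network and the current error. Thus the required batch size does not grow with width or depth, although the Vapnik–Chervonenkis (VC) dimension does. For logistic networks it does grow with the width.

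The descent condition of [20] cannot serve this purpose. Conditions 2 and 3 of that paper require the error $\mu(w)\ge0$ to have a continuous gradient, with derivative at least $\theta>0$ along $(1,\dots,1)$ wherever $\mu(w)>0$. Moving in the opposite direction, one reaches a zero of $\mu$ in finite time. The gradient vanishes there, contradicting continuity. So the two conditions hold together only if $\mu\equiv0$. We use a descent condition in function space, and prove it.

The closest earlier work concerns weak learning. Goldman, Kearns and Schapire [11] and Helmbold and Warmuth [14] study how many examples give an inverse-polynomial edge over guessing. For VC dimension $v$, about $2v$ examples suffice [14]. We ask for any edge that is uniform over distributions, and obtain sample sizes independent of the network size. Feldman and Ghazi [9] prove a hierarchy for statistical queries on $k$-tuples, and Abbe et al. [1] relate the power of gradient descent to batch size and numerical precision. Our lower bounds restrict neither precision nor computation. A one-dimensional precursor of our upper bound is the theorem that three-letter statistics force a word to be quasirandom [13].

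Two technical issues arise.

- (a) *Finding a region with a constant label*: An update must locate such a region although the concept may have many boundaries. We show that in any long sequence of points of a simplex, $2d-1$ of them confine another to a cell inside that simplex. The proof combines Ramsey's theorem with Newton's interpolation formula. Related uses of Ramsey theory appear in [4] and [8], and the passage from such a statement to a probability bound resembles the inference-dimension argument of [15].
- (b) *Hiding labels*: Near two random hyperplanes we place points at widely separated distances, ordered in opposite ways for the two hyperplanes. Among $2d$ points, the sides of both hyperplanes are then visible for at most one.

In terms of sample complexity, the algorithm is not competitive with empirical error minimization. Its constants come from Ramsey's theorem and deteriorate very rapidly with $d$. The lower bounds concern single updates and bounded sums of updates. They do not prevent a learner from storing examples and processing them together later.

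Section II gives the definitions. Section III states the main theorem, and then presents the algorithms and the lower bounds.

## II. PRELIMINARIES

### A. PAC Learning

Throughout, $X=[0,1]^d$ with $d\ge2$. A *concept* is a Borel set $c\subseteq X$, and $f=2\cdot1_c-1$. An *example* is $(x,1_c(x))$, with $x$ drawn from an unknown distribution $P$. Examples are independent. A *hypothesis* is a Borel function $h:X\to[0,1]$, and we write

$$\mu(h)=\int|1_c-h|\,dP,\qquad \Phi(h)=\int(1_c-h)^2\,dP .$$

The first is the error used in [20]. Note that $\Phi\le\mu\le\sqrt\Phi$.

We use four standard facts.

- (F1) For a class of VC dimension $v$, empirical frequencies converge to probabilities uniformly, at a rate depending only on $v$. There is also $k_0=O(v)$ with the following property. For any finitely supported distribution and any member $u$, there are $k_0$ points of the support such that every member agreeing with $u$ on them differs from $u$ with probability at most $1/4$ [6].
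- (F2) Suppose that under every distribution on $n$ labeled points, some function in a family has error at most $1/4$. Then a majority of $O(\log n)$ of the functions is correct on all the points [10].
- (F3) If $V\subseteq\{0,1\}^J$ has VC dimension at most $r$, every real function on $V$ is a multilinear polynomial of degree at most $r$ [22].
- (F4) Consider linear combinations $F$ of indicators from a class of VC dimension $v$, with total absolute weight at most $B$. On $n$ examples, the expected largest difference between the true and empirical values of the hinge loss $(1-fF)_+$ is $O(B\sqrt{v/n})$ [5].

We also use a *counting principle*. Suppose that, with probability at least $p$, a sample of $n$ points contains a $k$-tuple of distinct indices with some property. By the union bound, a random $k$-tuple has the property with probability at least $p/n^k$.

### B. Networks and Polyhedral Concepts

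We consider layered networks whose hidden units apply the threshold function $1[t>0]$, the ReLU $\max(t,0)$, or the logistic function $\sigma(t)=1/(1+e^{-t})$ to an affine function of the previous layer. The network represents the set on which an affine function of its last hidden layer is positive.

A *piece* is the intersection of $X$ with at most $2d+2$ open or closed halfspaces. Every relatively open simplex in $X$ is a piece, using at most $2d+1$ halfspaces. Let $\mathcal P_T$ consist of the concepts for which $X$ can be partitioned into at most $T$ pieces with constant labels.

An arrangement of $M$ hyperplanes can be triangulated within $X$ into $O_d(M^d)$ simplices [16]. Hence threshold networks with $M$ hidden units, and ReLU networks with one hidden layer of $M$ units, lie in $\mathcal P_T$ with $T=O_d(M^d)$. For deeper ReLU networks, triangulating each activation region gives $T=O_d(2^MM^d)$.

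A class *expresses exclusive-or* if, for all affine $p,q$, it has a member agreeing with $\{pq>0\}$ off the zero sets of $p$ and $q$. Four ReLU units suffice, by taking $|p+q|-|p-q|$. So do four threshold units in two hidden layers.

### C. Stochastic Approximation Algorithms

An *update rule of batch size $b$* assigns to a hypothesis $h$ and a batch $Z$ of $b$ examples a function $s:X\to[-1,1]$, measurably in $Z$ and the argument. Its *gain* is

$$G=E_Z\int(1_c-h)\,s\,dP .$$

The derivative of $E\,\Phi(h+\gamma s)$ at $\gamma=0$ is $-2G$. Positive gain is therefore the pseudogradient condition of Polyak and Tsypkin [19]. Since $G$ is linear in $s$, randomized rules offer nothing more.

For a class $\mathcal C$, the best guaranteed gain at error $\epsilon$ is

$$\Gamma_b(\mathcal C,\epsilon)=\sup_{\text{rules}}\ \inf\{G:\ c\in\mathcal C,\ P\text{ arbitrary},\ \mu(h)\ge\epsilon\}.$$

The *minimal batch size* $b^*(\mathcal C)$ is the least $b$ for which this is positive for all $0<\epsilon\le1/2$.

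Gain also measures prediction accuracy. If $h\equiv1/2$ and $h'=(1+s)/2$, then

$$E\,\mu(h')=1/2-G. \tag{2.3.1}$$

## III. ALGORITHMS FOR PAC LEARNING

**Theorem 1** *Let $d\ge2$.*

- *(i) There is $\theta_d>0$ such that the following holds for $T\ge5$ and $0<\epsilon\le1/2$. If $b<2d$, then $\Gamma_b(\mathcal P_T,\epsilon)=0$. If $b\ge2d$, then*

$$\theta_d\,\frac{\epsilon^{2d+1}}{T^{2d}}\ \le\ \Gamma_b(\mathcal P_T,\epsilon)\ \le\ 16^{2d}\binom b{2d}\frac{\epsilon^{2d+1}}{T^{2d}} .$$

- *(ii) Every class that expresses exclusive-or and is contained in some $\mathcal P_T$ has $b^*=2d$. This includes threshold networks and ReLU networks of unrestricted depth with at most $M$ hidden units, for every $M\ge4$.*
- *(iii) Threshold networks with one hidden layer of $M$ units have $b^*=d+1$, for every $M\ge1$.*
- *(iv) Logistic networks with one hidden layer of $M$ units have $b^*>M$.*
- *(v) Let $\mathcal U$ be a countable class of Borel sets with finite VC dimension $v\ge1$ and dual VC dimension $v^*\ge1$. For every $M$, the class of all Boolean functions of $M$ members of $\mathcal U$ has $b^*=O(vv^*)$, with an absolute implied constant.*

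Here $v^*$ is the largest number of members of $\mathcal U$ that realize all possible membership patterns. The positive statements are proved in Sections III-A and III-B, and the negative ones in Section III-C.

### A. Batching AlgorithmFor $I\subseteq\{1,\dots,d\}$ with $|I|=j$, let $D_I(w_0,\dots,w_j)$ be the determinant with rows $(1,(w_i)_I)$, where $w_I$ lists the coordinates of $w$ in $I$.

Let $S$ be a finite tuple of points, called *anchors*. Write $x\sim_Sx'$ if

$$\operatorname{sgn}D_I(w_1,\dots,w_j,x)=\operatorname{sgn}D_I(w_1,\dots,w_j,x')$$

for every $I$ and all $w_1,\dots,w_j\in S$. Zero counts as a separate sign. The equivalence classes in $X$ are the *cells* of $S$. For $|S|\le2d-1$ their number is at most a constant $C_d$, and each is cut out by $O_d(1)$ halfspaces. If $S$ contains an affine basis of a flat $L$, then $L\cap X$ is a union of cells, since membership in $L$ is expressed by the vanishing of these determinants.

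At step $n$ the algorithm draws $2d$ examples. One of them is $(x_n,1_c(x_n))$. The other $2d-1$ points form $S_n$, and their labels are ignored. Starting from $h_0\equiv1/2$, it sets

$$s_n(x)=\big(1_c(x_n)-h_n(x_n)\big)\,1[x\sim_{S_n}x_n],\qquad h_{n+1}=\operatorname{clip}_{[0,1]}(h_n+\gamma_ns_n). \tag{3.1.1}$$

This is the potential function method [2] with a kernel chosen by the batch. Partitions by hyperplanes through data points are discussed in [7].

We first compute the gain. Given $h$ with $\mu=\mu(h)>0$, let $Q$ be the probability measure with density $|1_c-h|/\mu$ with respect to $P$.

**Lemma 1** *For any measurable assignment of finite partitions to $k$-tuples of anchors, the rule in (3.1.1), with batch size $k+1$, satisfies*

$$G\ \ge\ \mu^{k+2}\,E_{S\sim Q^k}\sum_{A\text{ a cell of }S}\Big(\int_Af\,dQ\Big)^2 .$$

**Proof:** Given $S$, averaging over the labeled example yields the gain $\sum_A\big(\int_A(1_c-h)\,dP\big)^2$. Now $(1_c-h)\,dP=\mu f\,dQ$ and $P\ge\mu Q$. $\square$

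The next lemma is the main step. Points may coincide or lie in special position.

**Lemma 2** *There is $R=R(d)$ such that any sequence of $R$ points of a piece $\Delta$ contains $2d$ terms, forming a point $x$ and a tuple $S$ of $2d-1$ anchors, for which the cell of $x$ is contained in $\Delta$.*

**Proof:** We apply Ramsey's theorem a bounded number of times, to colorings with a number of colors bounded in terms of $d$. For large $R$, the surviving subsequence has at least $2d+1$ terms. Tuples of terms are always listed in increasing order of index.

*Step 1: coordinates.* Pass to a subsequence on which each $D_I$ has constant sign. Let $k$ be the largest size of a set $I$ with nonzero sign, where $D_\emptyset=1$. Any $k+1$ terms are affinely independent and any $k+2$ are dependent. So all terms lie in one $k$-dimensional flat $L$, spanned by any $k+1$ of them. If $k=0$, a single anchor makes the cell a point, and we are done. Assume $k\ge1$.

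If $D_I\ne0$, then some $I'\subset I$ with one element fewer has $D_{I'}\ne0$. We can therefore choose coordinate functions $\xi_1,\dots,\xi_k$, negating some if necessary, with the following property. Put $\xi_0=1$. Then for every $j\le k$,

$$D_j(w_0,\dots,w_j):=\det\big(\xi_l(w_i)\big)_{0\le i,l\le j}>0$$

on all tuples of terms. The functions $\xi_0,\dots,\xi_k$ form a basis of the affine functions on $L$.

For a set $W$ of $j$ terms, $1\le j\le k$, define

$$\omega_W(x)=D_j(W,x)/D_{j-1}(W).$$

This function vanishes on $W$, lies in the span of $\xi_0,\dots,\xi_j$, and has $\xi_j$-coefficient one. At a term $x\notin W$ its sign is $(-1)^r$, where $r$ is the number of members of $W$ that come after $x$. Its sign is constant on cells whenever $W\subseteq S$.

For an affine $g$ and a set $W$ of $j+1$ terms, interpolate $g$ on $W$ from the span of $\xi_0,\dots,\xi_j$. Let $g[W]$ be the coefficient of $\xi_j$ in the interpolant. For nested sets $W_1\subset\dots\subset W_{k+1}$ with $|W_j|=j$ and $W_1=\{w_1\}$, we have Newton's formula

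$$g=g(w_1)+\sum_{j=1}^kg[W_{j+1}]\,\omega_{W_j}\qquad\text{on }L. \tag{3.1.2}$$

Indeed, the interpolants on $W_{j+1}$ and $W_j$ differ by $g[W_{j+1}]\,\omega_{W_j}$. The last coefficient $g[W_{k+1}]$ is simply the $\xi_k$-coefficient of $g$.

*Step 2: certifying one inequality.* Write the constraints of $\Delta$ as $g\ge0$ or $g>0$. Pass to a subsequence on which, for each constraint and each $j=0,\dots,k$, the sign $\tau_j(g)$ of $g[W]$ is the same for all $W$ of size $j+1$. Let $x$ be a middle term.

Put $\pi_0=1$, and choose $\pi_1,\dots,\pi_k\in\{\pm1\}$ with $\pi_j\tau_j(g)\ge0$. Starting from $W_0=\emptyset$, form $W_j$ by adding the nearest unused predecessor of $x$ if $\pi_j=\pi_{j-1}$, and the nearest unused successor otherwise. Then $\omega_{W_j}(x)$ has sign $\pi_j$.

If $W_k\subseteq S$, every summand in (3.1.2) is nonnegative on the part of the cell of $x$ lying in $L$. On that set,

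$$g\ge g(w_1). \tag{3.1.3}$$

Since $w_1\in\Delta$, the constraint holds there, whether it is strict or weak.

If $k<d$, take as anchors the $k$ nearest predecessors and the $k$ nearest successors of $x$. They span $L$, so the cell lies in $L$, and they certify every constraint. Extra anchors only shrink the cell. This settles the case $k<d$.

*Step 3: saving an anchor when $k=d$.* If $\tau_d(g)=0$, the last summand of (3.1.2) vanishes and $d-1$ anchors certify $g$. Otherwise scale $g$ so that its $\xi_d$-coefficient is $\pm1$. Call it

- *type L* if $\tau_j(g)\ge0$ for all $j\ge1$;
- *type R* if $(-1)^j\tau_j(g)\ge0$ for all $j\ge1$.

Type L is certified by $d$ predecessors. A constraint of neither type uses at most $d-1$ anchors on each side, since its sequence $\pi$ is neither constant nor alternating. If no constraint has either type, we are done.

Otherwise pass to a subsequence on which one constraint $g$ is pointwise the smallest among those of types L and R. Reversing the sequence replaces $\xi_j$ by $(-1)^j\xi_j$ and exchanges the two types. So we may assume that $g$ has type L. It is nondecreasing along the sequence, because $\tau_1(g)\ge0$. It is also positive on every term, because its sign is constant and the terms span $\mathbb R^d$.

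We replace each other constraint $g'$ of type R as follows.

If $d$ is even, $g'$ has $\xi_d$-coefficient $+1$. Write

$$g'=g+(g'-g).$$

The function $g'-g$ is nonnegative on the terms and has $\xi_d$-coefficient zero. Use $g'-g\ge0$ in place of $g'$.

If $d$ is odd, $g'$ has $\xi_d$-coefficient $-1$. Let $\kappa$ be the value of $g$ at the last term. Since $g'$ is nonincreasing along the sequence, $g\le\kappa\le g'$ on all terms. Write

$$g'=(g+g'-\kappa)+(\kappa-g),$$

and use the nonnegativity of the two brackets in place of $g'$. The first bracket is positive on the terms and has $\xi_d$-coefficient zero. The second is nonnegative on the terms and admits $\pi_1=\dots=\pi_d=-1$. It therefore needs one successor and $d-1$ predecessors.

Make the signs $\tau_j$ constant for the new functions by one more passage to a subsequence, and choose the middle term $x$ afresh. Now $d$ predecessors and $d-1$ successors certify all the remaining and new constraints. By (3.1.3), each replaced $g'$ is, on the cell, the sum of a positive and a nonnegative function. Hence the cell lies in $\Delta$. $\square$

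**Lemma 3** *There is $\theta_d>0$ such that, for every piece $\Delta$ and every probability measure $Q'$ on $\Delta$,*

$$E_{S\sim (Q')^{2d-1}}\sum_{A\subseteq\Delta}Q'(A)^2\ge\theta_d ,$$

*where the sum is over cells of $S$.*

**Proof:** Lemma 2 and the counting principle give $E\sum_{A\subseteq\Delta}Q'(A)\ge R^{-2d}$. By the Cauchy–Schwarz inequality we may take $\theta_d=R^{-4d}/C_d$. $\square$

**Proof of the lower bound on $\Gamma_b$ in Theorem 1(i):** Let $\Delta_1,\dots,\Delta_T$ be the pieces of $c$. In Lemma 1, retain only the events that all anchors fall in one piece, and only the cells inside that piece. On such cells $f$ is constant. Lemma 3, applied to $Q(\cdot\,|\Delta_i)$, and convexity give

$$G\ \ge\ \theta_d\,\mu^{2d+1}\sum_iQ(\Delta_i)^{2d+1}\ \ge\ \theta_d\,\mu^{2d+1}\,T^{-2d}. \tag{3.1.4}$$

For $b>2d$, ignore the extra examples. $\square$

This inequality gives PAC bounds that hold at all sufficiently late steps simultaneously. Write $\mu_n=\mu(h_n)$ and $\Phi_n=\Phi(h_n)$, and let $\mathcal F_n$ be generated by the first $n$ batches.

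**Theorem 2** *For every $c\in\mathcal P_T$ and every $P$, the algorithm (3.1.1) with deterministic step sizes $\gamma_n\ge0$ has the following properties, where $\lambda=2\theta_dT^{-2d}$.*

- *(i) $E[\Phi_{n+1}\mid\mathcal F_n]\le\Phi_n-\lambda\gamma_n\mu_n^{2d+1}+\gamma_n^2$.*
- *(ii) If $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, then $\mu_n\to0$ almost surely.*
- *(iii) If $\gamma_n=(n+1)^{-2/3}$ and $0<\epsilon,\delta<1$, then $\Pr[\mu_n\le\epsilon\text{ for all }n\ge n_0]\ge1-\delta$, with*

$$n_0=O_d\big(T^{6d}(\epsilon^2\delta)^{-(6d+3)}\big).$$

**Proof:** Clipping cannot increase the distance to $1_c$. Expanding the square and using (3.1.4) proves (i).

We now use the argument of Robbins and Siegmund [21]. The sequence $V_n=\Phi_n+\sum_{j\ge n}\gamma_j^2$ is a nonnegative supermartingale, and

$$\lambda\sum_j\gamma_j\,E\mu_j^{2d+1}\le V_0 .$$

Under the conditions of (ii), $V_n$ converges almost surely and $\liminf EV_n=0$. Its limit is therefore zero, and $\mu_n\le\sqrt{V_n}\to0$.

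In (iii) we have $V_0\le5$. So some $j\in[n,2n)$ satisfies $E\mu_j^{2d+1}\le8/(\lambda n^{1/3})$. The maximal inequality for nonnegative supermartingales gives

$$\Pr\Big[\sup_{i\ge2n}\mu_i>\epsilon\Big]\le\frac{EV_j}{\epsilon^2}\le\frac1{\epsilon^2}\left[\Big(\frac8{\lambda n^{1/3}}\Big)^{1/(2d+1)}+\frac3{n^{1/3}}\right].$$

Choosing $n$ to make this at most $\delta$ proves (iii). $\square$

The algorithm does not need to know $T$ or the architecture. Evaluating $h_n(x)$ by replaying the stored updates takes $O_d(n)$ arithmetic operations, so $n$ steps take $O_d(n^2)$.

### B. Other Classes of Networks

Suppose that each $k$-tuple determines at most $C$ cells. Suppose also that, with probability at least $p$ under $Q^k$, some union $B$ of cells has $|\int_Bf\,dQ|\ge\beta$. Lemma 1 and the Cauchy–Schwarz inequality then give

$$G\ge\mu^{k+2}p\,\beta^2/C. \tag{3.2.1}$$

It suffices to find $p,\beta>0$ independent of $c$ and $Q$.

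**Proof that $b^*\le d+1$ in Theorem 1(iii):** There are finitely many threshold functions of $M$ bits. Hence for some $K=K(M)$ we can write

$$f\cdot\Big(a_0+\sum_ja_j1_{H_j}\Big)\ge1,\qquad\sum_{j\ge0}|a_j|\le K,$$

where the $H_j$ are halfspaces. Integrating shows that $|\int_Hf\,dQ|\ge1/K$ for some halfspace $H$, possibly containing all of $X$. This is the discriminator argument of [12].

Call a single point, or an open halfspace of a flat, a *half-flat*. We claim that on any finite set $Y$, the function $1_H$ is a sum of at most $d+1$ indicators of half-flats, each of which is a union of cells of at most $d$ points of $Y$.

Let $Y$ span a flat $L$ of dimension $j\ge1$. Consider the affine functions on $L$ that are nonnegative on $Y\cap H$ and nonpositive on $Y\setminus H$. They form a nonzero pointed cone. A generator $g$ of an extreme ray vanishes at $j$ affinely independent points of $Y$. These points, with one more to span $L$ if $j<d$, make $\{x\in L:g(x)>0\}$ a union of cells. This half-flat agrees with $H$ on $Y\setminus\{g=0\}$. Continue with $Y\cap\{g=0\}$, which spans a flat of dimension $j-1$. In dimension zero, use one point or none. This proves the claim.

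Put $\beta=1/(4(d+1)K)$ and draw $Y$ from $Q^n$. By (F1), for some $n=n(d,M)$, with probability at least $1/2$ the empirical and true integrals of $f$ differ by at most $\beta$ on all halfspaces and half-flats. On that event, one half-flat in the decomposition has true integral at least $4\beta-2\beta\ge\beta$ in absolute value. The counting principle gives (3.2.1) with $k=d$ and $p=1/(2n^d)$. $\square$

**Proof of Theorem 1(v):** For each labeled $k_0$-tuple, select the first consistent member of $\mathcal U$, if there is one. Take $k=k_0v^*$ anchors. Define their cells as the atoms generated by the members selected for all their $k_0$-subtuples, with repetitions allowed and under all labelings. The number of cells is bounded in terms of $v$ and $v^*$.

Let $c$ be a Boolean function of $u_1,\dots,u_M\in\mathcal U$, and draw $n$ points from $Q$. By (F1) and (F2), each $u_i$ agrees on the sample with a majority of $J=O(\log n)$ members selected by subtuples of the sample.

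There are at most $(2n)^{k_0J}$ descriptions of such a majority, each using at most $k_0J$ points. The probability that one of them agrees with $u_i$ on the sample but has error above $1/(4M)$ is at most

$$(2n)^{k_0J}\big(1-1/(4M)\big)^{n-k_0J}.$$

For some $n=n(v,M)$, all $M$ majorities therefore have error at most $1/(4M)$, with probability at least $1/2$. Substituting them for the $u_i$ gives a $\pm1$-valued function $f'$ with $\int ff'\,dQ\ge1/2$.

The function $f'$ depends on $MJ$ members of $\mathcal U$, whose membership vectors form a set of VC dimension at most $v^*$. By (F3), $f'$ is a polynomial of degree at most $v^*$ in their indicators. There are finitely many cases, so the sum of the absolute coefficients can be bounded by some $K=K(MJ)$.

Some monomial, which is the indicator of a set $B$, now has $|\int_Bf\,dQ|\ge1/(2K)$. The set $B$ is a union of cells of $k$ sample points. The counting principle and (3.2.1) give $b^*\le k_0v^*+1$. $\square$

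Boosting and dual VC dimension are combined for other purposes in [3] and [18].

### C. Smaller Batches

Call a class *opaque at $n$ examples* if for every $\eta>0$ there is a random pair $(c,P)$, with $c$ in the class, having the following property. The law of $n$ examples, averaged over the pair, changes by at most $\eta$ in total variation when any one prescribed label is reversed. The same then holds for fewer examples.

Opacity at $n$ examples implies $b^*\ge n$. Indeed, take $h\equiv1/2$ and $b<n$, and let $(x,y)$ be one further example. The averaged gain is $E[(y-1/2)s(x)]$. Reversing $y$ negates the integrand, so this expectation is at most $\eta/2$.

**Lemma 4** *Let $V$ be an $n\times k$ matrix whose last $k$ rows are linearly independent. Fix $\alpha>0$ and positive integers $i_1<\dots<i_n$. Let $a$ be uniform on $[-\alpha,\alpha]^k$ and $e_l$ uniform on $[-\rho^{i_l},\rho^{i_l}]$, all independently. For each $j>n-k$, reversing the $j$th sign in*

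$$(Va+e,\ \operatorname{sgn}e_1,\dots,\operatorname{sgn}e_n)$$

*changes its law by $o(1)$ in total variation as $\rho\to0$.*

**Proof:** Choose $z$ so that $Vz$ equals one in position $j$ and zero in the other of the last $k$ positions. The linear involution

$$(a,e)\mapsto(a+2e_jz,\ e-2e_jVz)$$

preserves Lebesgue measure and $Va+e$. It negates $e_j$ and fixes the other of the last $k$ coordinates of $e$. Every remaining coordinate of $a$ or $e$ moves by $O(\rho^{i_j})$, which is a vanishing fraction of its range. Outside an event of probability $o(1)$, the map thus stays in the supporting box and changes only the $j$th sign. $\square$

**Lemma 5** *Halfspaces are opaque at $d+1$ examples. Logistic networks with one hidden layer of $M$ units are opaque at $M+1$ examples. Every class that expresses exclusive-or is opaque at $2d$ examples.*

**Proof:** In each construction the pair $(c,P)$ includes a uniform sign $\zeta$. Each point drawn from $P$ has a hidden index $i$, uniform on $\{1,\dots,N\}$. We first take $N$ so large that the indices in the sample are distinct with probability close to one. We then condition on the indices and sort the examples by them.

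*Halfspaces.* Choose $a$ uniformly from $[-1/(8d),1/(8d)]^d$. Under $P$, the first $d-1$ coordinates $u$ are uniform, and

$$x^{(d)}=\tfrac12+a\cdot(1,u)+e,$$

with $e$ uniform on $[-\rho^i,\rho^i]$ and $\rho\le1/8$. The label is $f=\zeta\operatorname{sgn}e$.

Condition on $\zeta$ and the vectors $u$. Any $d$ rows $(1,u)$ are almost surely independent. By Lemma 4 and dominated convergence, reversing any of the last $d$ labels costs $o(1)$ as $\rho\to0$. Reversing all the labels costs nothing, because $\zeta$ is uniform. The first label can be reversed by composing these operations.

*Logistic networks.* Take $x^{(1)}$ uniform and define $x^{(2)}$ by

$$\sigma(x^{(2)})=\sigma(\tfrac12)+a_0+\sum_{l=1}^{M-1}a_l\,\sigma(lx^{(1)})+e .$$

Set the other coordinates to zero. Choose $a$ uniformly from a box, and take the box and $\rho$ small enough that $x^{(2)}\in[0,1]$. The label $\zeta\operatorname{sgn}e$ is computed by $M$ logistic units.

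The $M$ functions $1,\sigma(t),\dots,\sigma((M-1)t)$ are analytic. They are linearly independent, as their behavior at $-\infty$ shows. Their values at $M$ uniform points therefore form a nonsingular matrix almost surely. The preceding argument applies with $k=M$.

*Exclusive-or.* Choose $a\in\mathbb R^{d-1}$ and $a'\in\mathbb R^d$ with independent entries uniform on $[-1/(8d),1/(8d)]$. Under $P$, the first $d-2$ coordinates $u$ are uniform, and

$$x^{(d-1)}=\tfrac12+a\cdot(1,u)+e,\qquad x^{(d)}=\tfrac12+a'\cdot(1,u,x^{(d-1)})+e'.$$

Given $i$, the variables $e$ and $e'$ are independent and uniform on intervals centered at zero. Their half-lengths are $\rho^i$ and $(\rho')^{N+1-i}$, with $\rho,\rho'\le1/8$. The label is

$$f=\zeta\operatorname{sgn}e\,\operatorname{sgn}e'.$$

This is an exclusive-or of two halfspaces whose boundaries have $P$-measure zero.

First condition on $\zeta$, $a'$ and all the $u$ and $e'$. The sample is then a function of the coordinates $x^{(d-1)}$ and the signs of the $e$. Lemma 4 with $k=d-1$ shows that reversing a label in positions $d+2,\dots,2d$ costs $o(1)$ as $\rho\to0$, uniformly in $\rho'$. Fix a sufficiently small $\rho$.

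Next condition on $\zeta$, $a$ and all the $u$ and $e$. Any $d$ rows $(1,u,x^{(d-1)})$ are almost surely independent. Apply Lemma 4 with $k=d$ and the order reversed. Reversing a label in positions $1,\dots,d$ costs $o(1)$ as $\rho'\to0$.

Only position $d+1$ remains. Its label is reversed by reversing $\zeta$ and then restoring the other $2d-1$ labels. $\square$

Lemma 5 completes parts (ii)–(iv) of Theorem 1.

**Proof of the upper bound on $\Gamma_b$ in Theorem 1(i):** Let $m=\lfloor(T-1)/4\rfloor$, so that $m\ge T/8$. Divide $X$ into $m+1$ slabs by the first coordinate. In each of the first $m$ slabs, place an independent affine copy of the random exclusive-or pair of Lemma 5, with mass $2\epsilon/m$. Label the last slab zero, and put the remaining mass on one point in it. The concept has at most $4m+1\le T$ pieces.

Let $h$ be zero at that point and $1/2$ elsewhere. Then $\mu(h)=\epsilon$. The averaged gain is $E[(y-h(x))s(x)]$, where $(x,y)$ is one further example.

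Condition on the slabs containing the $b+1$ examples. If $x$ is in the last slab, its contribution is zero. If its slab is a copy containing fewer than $2d$ batch points, opacity and the independence of the copies bound the contribution by $\eta/2$. Otherwise the contribution is at most $1/2$, and this case has probability at most

$$2\epsilon\binom b{2d}\Big(\frac{2\epsilon}m\Big)^{2d}.$$

Letting $\eta\to0$ proves the stated bound. For $b<2d$ the binomial coefficient is zero, so $\Gamma_b=0$. $\square$

At $\epsilon=1/2$ the atom has no mass, and every lower-bound construction can use $h\equiv1/2$. Equation (2.3.1) gives the following.

**Corollary 1** *Let $d\ge2$ and $T\ge5$. Over all learning rules, the minimax expected error on $\mathcal P_T$ from $b$ examples is exactly $1/2$ if $b<2d$. For each fixed $b\ge2d$ it is*

$$\tfrac12-\Theta_{d,b}(T^{-2d}).$$

*For the classes in Theorem 1(ii)–(iv), the stated values and bound also apply to the least sample size with minimax expected error below $1/2$.*

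### D. Sums of Many Updates

The obstruction persists when many updates are added together, even if their coefficients are chosen with hindsight. A *score of order $k$ and weight $B$*, based on $n$ examples, has the form

$$F=\sum_l\alpha_lK_l,\qquad\sum_l|\alpha_l|\le B .$$

Here each $K_l:X\to[-1,1]$ is computed from a prescribed set of at most $k$ examples, by one of finitely many rules fixed in advance. The coefficients may depend on the whole sample. Bounded-kernel machines have order one. This is a data-dependent analogue of the order of a perceptron [17].

**Theorem 3** *Let $d\ge2$.*

- *(i) For any $n,B$ and $\eta>0$, and any procedure returning scores of order at most $2d-2$ and weight $B$, there are an exclusive-or of two halfspaces and a distribution with $E\int(1-fF)_+\,dP\ge1-\eta$.*
- *(ii) There are scores of order $2d-1$ and weight $T/\theta_d$ with $E\int(1-fF)_+\,dP=O_d(T/\sqrt n)$, for every $c\in\mathcal P_T$ and every $P$.*

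**Proof:** For (i), average over the exclusive-or pair of Lemma 5 with total variation parameter $\eta'$. With two further points $x,x'$,

$$E\Big(\int fK_l\,dP\Big)^2=E\big[f(x)f(x')K_l(x)K_l(x')\big]\le\eta',$$

because at most $2d$ examples are involved. Hence $E\int fF\,dP\le B\sum_l\sqrt{\eta'}$. Take $\eta'$ small and use $(1-fF)_+\ge1-fF$.

For (ii), let the $K_l$ be the indicators of cells with anchors in the sample. Under any probability weighting of the sample, some piece has weight at least $1/T$. By Lemma 3, some cell inside that piece has weight at least $\theta_d/T$. Its indicator, multiplied by the sign of its label, has correlation at least $\theta_d/T$ with $f$.

By the minimax theorem, a combination of weight $T/\theta_d$ satisfies $fF\ge1$ at every sample point. Its empirical hinge loss is zero. Cells form a class of VC dimension $O_d(1)$, so (F4) completes the proof. $\square$

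## IV. CONCLUSIONS

We determined when a distribution-free descent inequality is available for noise-free PAC learning of piecewise-linear networks on $[0,1]^d$, $d\ge2$. One hidden threshold layer requires exactly $d+1$ examples per update. Exclusive-or raises this to $2d$, and no further width or depth raises it again. For polyhedral concepts we also found the optimal dependence of the descent rate on the error and on the number of pieces.

Three questions remain open here. The first is the true size of $\theta_d$. The second is whether $d+1$ examples give an edge on a single halfspace that is inverse-polynomial in $d$. The third is whether the bound $O(vv^*)$ in Theorem 1(v) can be reduced to $O(v)$, as it can for halfspaces.
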